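# GLOBAL MINIMIZATION OF GENERALIZED CONIC FUNCTIONS WITH A NUMBER OF EVALUATIONS LOGARITHMIC IN THE DIMENSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conic function is a rational function of one quadratic and one linear polynomial. We consider all functions $f=\varphi(q_1,\dots,q_m)$, where $\varphi$ is real analytic and the $q_i$ are polynomials of degree at most two in $n$ variables. Neither $\varphi$ nor the $q_i$ are known, and no convexity is assumed. Suppose that the gradient and the Hessian of $f$ have norm at most one on the unit ball. We give a randomized method which, in exact arithmetic and with probability at least $9/10$, finds a point of the ball whose value is within $\varepsilon$ of the global minimum there. It uses at most $C_m(\varepsilon^{-(2m-1)}\log n+\varepsilon^{-(6m+2)})$ values and gradients of $f$. We also prove that the exponent must grow linearly with $m$, and that no bound logarithmic in $n$ holds for a cubic polynomial or for a merely $C^\infty$ function $\varphi$.

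**Keywords:** conic model, global minimizer, trust region, evaluation complexity, Krylov subspace.

**2020 AMS Subject Classification:** 90C26; 90C60; 65K05

## 1. Introduction

We study the global solution of the problem

$$\min_{\|x\|\le 1} f(x),\qquad f(x)=\varphi(q_1(x),\dots,q_m(x)),\quad x\in R^n, \tag{1}$$

where $\varphi$ is real analytic and each $q_i$ is a polynomial of degree at most two. We call $f$ a *generalized conic function*. A method is given $m$ and may evaluate $f$ and $\nabla f$ in the ball. It has no access to $\varphi$ or to the $q_i$. The following conventions are used.

(1): $\|\cdot\|$ is the Euclidean or spectral norm, and $\mathbb B$ is the closed unit ball;

(2): $C$ and $c$ are positive constants that depend only on $m$ and may change from line to line;

(3): random points are drawn independently and, unless stated otherwise, uniformly.

The conic model

$$\frac{g^Ts}{1-h^Ts}+\frac12\frac{s^TBs}{(1-h^Ts)^2}$$

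is due to Davidon and Sorensen (see [10, 22]), and has the form (1) with $m=2$. Di and Sun [11] and Ni [19] placed it in a trust region. Zhao [26] combined it with a non-monotone rule, an adaptive radius and a filter. Two of the aims in [26] are to handle strongly non-quadratic behavior and to improve the chance of reaching a global minimizer. The analysis there concerns critical points. We ask how far one can go beyond quadratic functions and still obtain a global minimizer from few values and gradients.

The classical answers are finite termination theorems. Davidon [10] and Gourgeon and Nocedal [12] treated conic functions, and Lukšan [17] treated extended conic functions. These results involve one positive definite matrix and a number of steps proportional to $n$.

Several indefinite matrices can be handled when they are known. For fixed $m$, the algorithms of Barvinok [3], Grigoriev and Pasechnik [13] and Bienstock [5] take time polynomial in $n$. For a quadratic objective with one quadratic constraint, Hazan and Koren [14], Jiang and Li [15], and Wang and Kılınç-Karzan [23] obtained nearly linear time under regularity conditions.

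Unknown structure has been studied when all the $q_i$ are linear (see [8, 24]). Then $f$ varies only along an $m$-dimensional subspace, which a few gradients reveal. One quadratic form of full rank destroys this property.

The class (1) contains sums of conic functions with different indefinite matrices and no pole in the ball. It contains least squares problems with $m$ quadratic residuals. It also contains the expected squared loss of a two-layer network of fixed width with error function activation and Gaussian inputs (see [20]). Such functions can have non-global local minimizers. We prove that, if $\|\nabla f\|\le1$ and $\|\nabla^2f\|\le1$ on $\mathbb B$, then

$$C\big(\varepsilon^{-(2m-1)}\log n+\varepsilon^{-(6m+2)}\big) \tag{2}$$

exact evaluations solve (1) to accuracy $\varepsilon$ with probability at least $9/10$. No bound on $\varphi$ or on the coefficients of the $q_i$ is needed. To our knowledge, no bound sublinear in $n$ was known for this class.

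Several tools are borrowed. Studying a quadratic map over the sphere of its multipliers follows Agrachev [1], and parametrizing critical points by multipliers follows [3, 13]. The rank argument in Lemma 3.3 is standard for locally linearly dependent operators (see [6]). Identity (11) is a discrete IMS localization formula (see [9]).

Section 2 describes the algorithm. Section 3 proves (2), Section 4 proves lower bounds, and Section 5 concludes.

## 2. Motivation and New Algorithm

Write $\nabla q_i(x)=A_ix+b_i$, and let $J(x)$ be the $n\times m$ matrix with these columns. Put $q=(q_1,\dots,q_m)$, $\lambda(x)=\nabla\varphi(q(x))$ and $A(\lambda)=\sum_i\lambda_iA_i$. Then

$$\nabla f(x)=J(x)\lambda(x),\qquad \nabla^2f(x)=A(\lambda(x))+J(x)\nabla^2\varphi(q(x))J(x)^T. \tag{3}$$

Up to terms of low rank, all Hessians lie in a space of dimension at most $m$. This suggests using Krylov subspaces, but there are three obstacles. Each gradient mixes the $A_i$ with different unknown weights. The representation (1) is not unique and has no known scale. Finally, neither $\varphi$ nor $q(\mathbb B)$ need be convex. Sections 2.1–2.3 address these in turn, and Section 2.4 searches the resulting subspaces.

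Set $\rho=m^2+m$, $\nu=\rho^2$ and $K=m(\nu+1)(2\nu+1)$. We use the following property of the Lanczos method with a random start (see [16] and [14, Lemma 8]).

**(L)** *For a symmetric matrix $M$ of order at most $n$ and $\eta,p\in(0,\frac12]$, $O(\eta^{-1/2}\log(n/p))$ products with $M$ give a unit vector $u$ such that $u^TMu\le\lambda_{\min}(M)+\eta\|M\|$ with probability at least $1-p$.*

The method does not need to know $\|M\|$.

### 2.1. Matrix Products from Gradients

Draw $z_1,\dots,z_m\in\frac12\mathbb B$ and $t_1,\dots,t_{2m}\in(0,1)$. For $v\in\frac12\mathbb B$, let $\mathcal G(v)$ be the span of the $2m^2$ vectors $\nabla f(z_j+t_lv)$. At one random $v$, select a maximal independent subfamily, of size $k$. Let $\Gamma(v)$ be the $n\times k$ matrix formed by the same subfamily at a general $v$. If $k=0$, then almost surely $f$ is constant and we stop.

Draw $w_1,\dots,w_k\in\frac12\mathbb B$ and put $W=[w_1,\dots,w_k]$. For $Y\in R^{n\times k}$, define

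$$p_Y(v)=\Gamma(v)\big(W^T\Gamma(v)\big)^{-1}Y^Tv. \tag{4}$$

Let $\mathcal Y$ be the space of all $Y$ whose $l$th column lies in $\mathcal G(w_l)$ for each $l$, and which satisfy

$$p_Y(u+v)=p_Y(u)+p_Y(v),\qquad u^Tp_Y(v)=v^Tp_Y(u) \tag{5}$$

at $\nu$ random pairs $u,v\in\frac14\mathbb B$. These equations are linear in $Y$.

We will show that each $p_Y$ with $Y\in\mathcal Y$ is multiplication by a symmetric matrix. Let $\mathcal H$ be the space of these matrices. Draw $x_1,\dots,x_\rho\in\mathbb B$ and set

$$Z_0=\operatorname{span}\{\nabla f(x_l),\,Hx_l:\ H\in\mathcal H,\ 1\le l\le\rho\}.$$

### 2.2. Balancing and Deflation

Let $S$ be a subspace with orthogonal projector $\Pi$. *Balancing on $S$* is the following form of Gaussian elimination with pivoting. It builds matrices $M_1,M_2,\dots$ and unit vectors $u_1,u_2,\dots\in S$.

Take the elements $H$ of a basis of $\mathcal H$ in turn. Suppose that $i-1$ pairs have been built. Subtract from $\Pi H\Pi$ a combination of $M_1,\dots,M_{i-1}$ so that the remainder $M$ satisfies $u_j^TMu_j=0$ for $j<i$. If $M=0$, as tested on a random vector, skip it. Otherwise apply (L) to $\pm M$ on $S$ to find $u_i$ with $|u_i^TMu_i|\ge\frac12\|M\|$, and set $M_i=M/(u_i^TMu_i)$.

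For $j=1,\dots,K$, balance on $Z_{j-1}^\perp$. Let $U_j$ be the span of the vectors obtained, and set

$$Z_j=Z_{j-1}+U_j+\mathcal HU_j.$$

Here $\mathcal HU$ is the span of all $Hu$ with $H\in\mathcal H$ and $u\in U$. Let $P$ be the projector onto $Z_K^\perp$, and put $X=Z_K+\mathcal HZ_K$.

Balance once more, on $Z_K^\perp$, and divide the resulting matrices by $2m$. From now on, $M_1,\dots,M_r$ denote these matrices. Define $M(\mu)$, the coordinates $\mu(H)\in R^r$ of $H\in\mathcal H$, and the map $Q$ by

$$M(\mu)=\sum_i\mu_iM_i,\qquad PHP=M(\mu(H)),\qquad Q(x)=(x^TM_ix)_{i=1}^r.$$

### 2.3. Krylov Subspaces

Put $\delta=\varepsilon/(3C_0+1)$ and $\eta=\delta^2/(10\cdot5^m)$, where $C_0$ is the constant of Lemma 3.5. Let $\mathcal N$ be a maximal $\eta$-separated subset of the unit sphere $S^{r-1}$.

For each $a\in\mathcal N$, write $M=M(a)$ and compute unit vectors $e_1,\dots,e_{m+3}$ by (L). The vector $e_i$ minimizes the Rayleigh quotient of $M$, up to $\eta$, on the orthogonal complement of $X+\operatorname{span}\{e_j,Me_j:j<i\}$. Let $E$ be their span. With $\ell=\lceil\eta^{-1/2}\rceil$, set

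$$\mathcal K_0=X+E+ME,\qquad \mathcal K_{j+1}=\mathcal K_j+M\mathcal K_j,\qquad V_a=\mathcal K_{\ell-1}.$$

Let $\widehat V_a$ be the sum of the $V_{a'}$ with $a'\in\mathcal N$ and $\|a'-a\|\le3\eta$. There are at most $7^r$ summands.

### 2.4. Splitting and Searching

To *split* $V=\widehat V_a$, put

$$\tau=\frac{\varepsilon}{10\sqrt{\dim V}},\qquad \gamma=\frac{\tau\sqrt\varepsilon}2,$$

and draw a centered Gaussian vector $g\in V$ with covariance $\tau^2I$. Let $\overline M(\mu)$ be the compression of $M(\mu)$ to $V$. Using a grid in $(\mu,\sigma)$, form a $\gamma\varepsilon$-net of the matrices

$$\overline M(\mu)+\sigma I,\qquad \|\mu\|\le C_1,\quad 0\le\sigma\le2.$$

For a matrix $T$ of this net, let $N_T$ be the span of its eigenvectors with eigenvalues in $[-\gamma,\gamma]$. Let $T^\dagger$ equal $T^{-1}$ on $V\cap N_T^\perp$ and zero on $N_T$. If $\dim N_T<\dim X+k_0$, output the subspace

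$$L_T=N_T+T^\dagger(X+\operatorname{span}\{g\}).$$

The constants $C_1$ and $k_0$ come from Lemmas 3.4 and 3.8.

To *search* a subspace of dimension $d$, identify it with $R^d$ and restrict $f$ to it. Consider the polynomial vector fields $\xi$ of degree at most $m$ on $R^d$. Let $\mathcal D$ consist of those that satisfy $\xi(x)^T\nabla f(x)=0$ at $d\binom{d+m}{m}$ random points of the unit ball. Put $\mathcal D(x)=\{\xi(x):\xi\in\mathcal D\}$. Draw a new $g\in\varepsilon\mathbb B\subset R^d$ and define

$$\Sigma=\{x\in\mathbb B:\ \dim\mathcal D(x)\ge d-m,\ \ g\in\operatorname{span}\{x\}+\mathcal D(x)^\perp\}. \tag{6}$$

Partition $R^d$ into cubes of diameter $\varepsilon$. In each cube that meets $\Sigma$, evaluate $f$ at the point nearest the origin. If $d=0$, just evaluate $f(0)$.

### 2.5. The Algorithm

**Algorithm 2.1**

Step 0: **Initialization.** Given $m$ and $\varepsilon\in(0,\frac12]$, choose $p$ in (L) so that all its calls together fail with probability at most $1/50$.

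Step 1: **Recover the products.** Construct $\mathcal H$ and $Z_0$.

Step 2: **Balance.** Construct $X$ and $M_1,\dots,M_r$. If $n\le\dim X+2m+6$, go to Step 5 with the single subspace $R^n$. Otherwise, if $r=0$, go to Step 5 with the single subspace $X$.

Step 3: **Build the Krylov subspaces.** Construct $\widehat V_a$ for all $a\in\mathcal N$.

Step 4: **Split.** Split every $\widehat V_a$.

Step 5: **Search.** Search every subspace obtained, and return the point with the least value.

**Remark 2.2.**

(1): As in the finite termination theory, evaluations and arithmetic are exact. Step 1 makes exact rank decisions.

(2): No $n\times n$ matrix is formed. Whether a cube meets $\Sigma$ is decided by quantifier elimination in a bounded number of variables (see [4]), without evaluating $f$.

(3): The method is not a descent method. Function values are compared only at the end.

(4): If a step is undefined, the method returns the origin. This happens only on the exceptional events excluded below.

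## 3. Convergence Analysis

We make the following assumptions.

**A1.** The function $f$ has the form (1), where $\deg q_i\le2$ and $\varphi$ is real analytic on an open set containing $q(\mathbb B)$.

**A2.** $\|\nabla f(x)\|\le1$ and $\|\nabla^2f(x)\|\le1$ for all $x\in\mathbb B$.

We use repeatedly that a nonzero analytic function on a connected open set vanishes only on a null set.

**Lemma 3.1.** *Let $\psi$ be an analytic vector function on a connected open set, whose values span a space of dimension at most $j$. Then its values at $j$ random points of a ball in that set almost surely span the same space.*

**Proof.** While the samples span a proper subspace, some linear functional vanishes on them but not on all values of $\psi$. Almost surely it is nonzero at the next sample. $\square$

**Lemma 3.2.** *Under A1, the following hold almost surely. For each $Y\in\mathcal Y$, there is a symmetric matrix $H$ such that $p_Y(v)=Hv$ almost everywhere. The space $\mathcal H$ has dimension at most $\nu$ and contains $H_j=\nabla^2f(z_j)$ for $1\le j\le m$. For any given $v$, the products $Hv$ for all $H\in\mathcal H$ are obtained from $2\rho$ gradients.*

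**Proof.** Let $Z^*$ be the sum of the ranges of the $J(z_j)$, so that $\dim Z^*\le m^2$. By (3),

$$\nabla f(z_j+tv)=J(z_j)\lambda+tA(\lambda)v,\qquad \lambda=\lambda(z_j+tv).$$

Therefore

$$\mathcal G(v)\subset Z^*+\operatorname{span}\{A_1v,\dots,A_mv\}. \tag{7}$$

In particular, $k\le\rho$ and $\dim\mathcal Y\le\nu$.

For fixed $j$ and $v$, the vectors $\nabla f(z_j+tv)$ span a space of dimension at most $2m$. It contains their derivative $H_jv$ at $t=0$. By Lemma 3.1 and Fubini's theorem, almost surely $H_jv\in\mathcal G(v)$ for almost every $v$. By analyticity, for almost every $v$, the columns of $\Gamma(v)$ are a basis of $\mathcal G(v)$ and $W^T\Gamma(v)$ is invertible.

Take $Y=H_jW$. Its columns lie in the spaces $\mathcal G(w_l)$. Writing $H_jv=\Gamma(v)\alpha$, we have

$$Y^Tv=W^TH_jv=W^T\Gamma(v)\alpha.$$

Thus (4) gives $p_Y(v)=H_jv$ almost everywhere, and $Y\in\mathcal Y$.

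For a fixed $Y$, equations (5) become analytic after clearing denominators. They therefore hold either almost everywhere or only on a null set. While a solution of the second kind remains, the next random pair almost surely reduces the dimension of the solution space. Hence, after $\nu$ pairs, every remaining $Y$ satisfies (5) wherever its terms are defined.

Differentiating the first equation in $u$ gives $Dp_Y(u+v)=Dp_Y(u)$. So $p_Y$ is affine on an open set. Clearing the denominator and continuing analytically, it is affine almost everywhere. By (5), it is linear and symmetric.

Finally, scale a given $v$ into $\frac14\mathbb B$ and draw $u\in\frac14\mathbb B$. Almost surely $Hv=p_Y(u+v)-p_Y(u)$, which needs $2k$ gradients. $\square$

**Lemma 3.3.** *Under A1, the following hold almost surely. For every $x\in\mathbb B$, there is $H_x\in\mathcal H$ with*

$$\nabla f(x)-H_xx\in Z_0,\qquad \operatorname{rank}(\nabla^2f(x)-H_x)\le\rho. \tag{8}$$

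*The compressions of the matrices of $\mathcal H$ to $Z_0^\perp$ form a space of dimension at most $m$. In particular, $r\le m$ and $\dim X\le C$.*

**Proof.** By Lemma 3.1, the vectors $\lambda(z_j)$ span the same space as all the $\lambda(x)$. Write $\lambda(x)=\sum_j\alpha_j(x)\lambda(z_j)$, where $\alpha(x)$ is a fixed linear function of $\lambda(x)$. Put $H_x=\sum_j\alpha_j(x)H_j$.

By (3), the matrix $H_x-A(\lambda(x))$ has range in $Z^*$. This gives the rank bound. It also shows that the analytic function $\nabla f(x)-H_xx$ takes values in $Z^*+\operatorname{span}\{b_1,\dots,b_m\}$, a space of dimension at most $\rho$. Its values at $x_1,\dots,x_\rho$ lie in $Z_0$, so Lemma 3.1 gives (8).

Let $\mathcal H_0$ be the span of the matrices in $\mathcal H$ of rank at most $\rho$. Apply Lemma 3.1 to a basis of $\mathcal H_0$ consisting of such matrices. It shows that every matrix of $\mathcal H_0$ has range in $Z_0$. It remains to prove that a complement $\mathcal T$ of $\mathcal H_0$ in $\mathcal H$ has dimension at most $m$.

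Let $\pi$ be the projector onto $(Z^*)^\perp$. By (7), $\dim\pi\mathcal Tv\le m$ for almost every $v$, and hence for every $v$. Choose $v_0$ where this dimension is largest, and let $\pi T_1v_0,\dots,\pi T_sv_0$ be a basis of $\pi\mathcal Tv_0$.

Suppose that $\dim\mathcal T>m$. Then $\pi Tv_0=0$ for some nonzero $T\in\mathcal T$. If $\pi Tv\notin\pi\mathcal Tv_0$ for some $v$, then the vectors $\pi T_i(v_0+tv)$ and $\pi T(v_0+tv)=t\pi Tv$ are independent for small $t\ne0$. This contradicts the choice of $v_0$. Thus $\operatorname{rank}\pi T\le m$ and $\operatorname{rank}T\le\rho$. So $T\in\mathcal H_0$, a contradiction. $\square$

In Lemmas 3.4–3.8, we assume A1, A2, the conclusions of Lemmas 3.2 and 3.3, and the success of all calls to (L).

**Lemma 3.4.** *We have $c\|\mu\|\le\|M(\mu)\|\le\|\mu\|$. There are also constants $c_0,C_1>0$, depending only on $m$, with the following properties.*

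(1): *Let $r\ge1$, let $I\subset\{1,\dots,K\}$ have $2\nu+1$ elements, and let $N$ be a subspace of codimension at most $\nu$. For each $H\in\mathcal H$, there is a unit vector $w\in N\cap\sum_{j\in I}U_j$ with $|w^THw|\ge c_0\|\mu(H)\|$.*

(2): *For every $x\in\mathbb B$, there is $\mu$ with $\|\mu\|\le C_1$ and*

$$\nabla f(x)-M(\mu)x\in X. \tag{9}$$

**Proof.** In one run of balancing, the matrices built have norm at most $2$. The array $(u_j^TM_iu_j)$ is triangular with unit diagonal and has order at most $m$. Forward substitution bounds the coefficients of any combination $M$ of these matrices by $C\max_j|u_j^TMu_j|$. This proves the first assertion. It also shows that, when $r\ge1$, each $U_j$ contains a unit vector $u$ with

$$|u^THu|\ge c\|PHP\|\ge c_0\|\mu(H)\|.$$

By construction, vectors from different spaces $U_j$ are orthogonal and $H$-orthogonal for every $H\in\mathcal H$. Among the $2\nu+1$ vectors just found for $j\in I$, some $\nu+1$ give $u^THu$ the same sign. Their span meets $N$ nontrivially, and any unit vector in the intersection proves (1).

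Apply (1) with $H=H_x$ and $N=\ker(\nabla^2f(x)-H_x)$. By A2, $\|\mu(H_x)\|\le C_1:=1/c_0$. Moreover, for every $H\in\mathcal H$,

$$H-PHP=(I-P)H+PH(I-P)\quad\text{has range in }X. \tag{10}$$

Together with (8), this proves (2), including the case $r=0$. $\square$

Until the end of Lemma 3.8, suppose that the algorithm reaches Step 3. We have not shown that $f(x)$ is determined by $Q(x)$ and the projection of $x$ onto $X$. The next lemma supplies what is needed along paths.

It uses Bárány's theorem [2]: *if a point of $R^\nu$ lies in the convex hull of each of $\nu+1$ sets, then it is a convex combination of $\nu+1$ points, one from each set.*

**Lemma 3.5.** *There is a constant $C_0$, depending only on $m$, with the following property for every $\delta>0$. Let $x(s)$, $0\le s\le1$, be a polygonal path starting at $x$ such that*

$$x(s)-x\perp X,\qquad \|Q(x(s))-Q(x)\|\le\delta^2,\qquad \|x(s)\|\le1-C_0\delta.$$

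*Then $|f(x(1))-f(x)|\le2C_0\delta$.*

**Proof.** We construct a nearby path on which $f$ is constant. Let

$$N=\{w:\ w^THx=0\ \text{for all }H\in\mathcal H\}.$$

Its codimension is at most $\nu$. Choose disjoint sets $I_{ij}\subset\{1,\dots,K\}$ of size $2\nu+1$, for $1\le i\le r$ and $0\le j\le\nu$.

Consider the functionals $H\mapsto\pm w^THw$ on $\mathcal H$, where $w$ ranges over the unit vectors of $N\cap\sum_{l\in I_{ij}}U_l$. By Lemma 3.4(1) and the separation theorem, their convex hull contains the functional $H\mapsto c_0\mu_i(H)$. Bárány's theorem gives such vectors $w_{ij}$ and numbers $|\theta_{ij}|\le1$ with

$$c_0\mu_i(H)=\sum_j\theta_{ij}\,w_{ij}^THw_{ij}\qquad(H\in\mathcal H).$$

Put $d(s)=Q(x(s))-Q(x)$ and

$$y(s)=x(s)+\sum_{i,j}\left(\frac{2\delta^2-\theta_{ij}d_i(s)}{c_0}\right)^{1/2}w_{ij}.$$

The radicands lie in $[\delta^2/c_0,3\delta^2/c_0]$, so $y$ is piecewise smooth. With $C_0=(3m(\nu+1)/c_0)^{1/2}$, we have $\|y(s)-x(s)\|\le C_0\delta$. In particular, $y(s)\in\mathbb B$.

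Fix $H\in\mathcal H$. The $w_{ij}$ are mutually $H$-orthogonal. Since $Hw_{ij}\in X$, we also have $w_{ij}^THx(s)=w_{ij}^THx=0$. By (10) and symmetry,

$$x(s)^THx(s)=x^THx+\mu(H)^Td(s).$$

It follows that

$$y(s)^THy(s)=x^THx+\frac{2\delta^2}{c_0}\sum_{i,j}w_{ij}^THw_{ij},$$

which does not depend on $s$. Thus $\dot y^THy=0$ for every $H\in\mathcal H$. Also $\dot y\perp Z_0$. By (8), $\dot y^T\nabla f(y)=0$, so $f(y(0))=f(y(1))$. Assumption A2 completes the proof. $\square$

We next move a family of points toward $V_a$ while almost not increasing the form $M(a)$.

**Lemma 3.6.** *Let $a\in\mathcal N$, $M=M(a)$ and $\mathcal P=S^{r-1}\times[0,1]$. Let $y:\mathcal P\to\mathbb B$ and $t:\mathcal P\to[0,1]$ be Lipschitz. There is a Lipschitz map $y^+$ such that, at every point of $\mathcal P$:*

(1): *$y^+=y$ if $t=0$;*

(2): *$y^+-\cos(t\pi/2)\,y\in V_a$ and $y^+-y\perp X$;*

(3): *$\|y^+\|^2\le\|y\|^2+\eta$ and $(y^+)^TMy^+\le y^TMy+5\eta$.*

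**Proof.** Decompose $R^n$ into the $\ell+1$ orthogonal layers

$$\mathcal K_0,\quad \mathcal K_1\cap\mathcal K_0^\perp,\quad\dots,\quad \mathcal K_{\ell-1}\cap\mathcal K_{\ell-2}^\perp,\quad V_a^\perp.$$

The matrix $M$ is block tridiagonal in these layers. Write $y=\sum_{j=0}^\ell y_j$ accordingly, and put

$$y^c=\sum_j\cos\frac{jt\pi}{2\ell}\,y_j,\qquad y^s=\sum_j\sin\frac{jt\pi}{2\ell}\,y_j.$$

Then $\|y^c\|^2+\|y^s\|^2=\|y\|^2$, and

$$y^TMy-(y^c)^TMy^c-(y^s)^TMy^s=2\Big(1-\cos\frac{t\pi}{2\ell}\Big)\sum_jy_j^TMy_{j+1}. \tag{11}$$

The right side has absolute value at most $\pi^2/(4\ell^2)\le3\eta$.

Let $\kappa$ be the least Rayleigh quotient of $M$ on $\mathcal K_0^\perp$. The vectors $e_i$ are orthonormal and $M$-orthogonal, and each satisfies $e_i^TMe_i\le\kappa+\eta$. Since $y^s\perp\mathcal K_0$, every unit vector $e\in E$ satisfies

$$\|y^s\|^2e^TMe\le(y^s)^TMy^s+\eta. \tag{12}$$

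We now choose $e$ as a function on $\mathcal P$. Let $\Pi_E$ be the projector onto $E$. Successively choose constant vectors $\xi_1,\xi_2,\xi_3\in E$, of norm at most $\eta/2$, so that

$$\Pi_Ey+\xi_1,\qquad \Pi_EMy+\xi_2,\qquad \xi_3$$

are independent at every point of $\mathcal P$. This is possible because the three excluded sets are locally Lipschitz images of manifolds of dimensions $r$, $r+1$ and $r+2$. They are null in $E$, which has dimension $m+3$.

Let $e$ be the third vector produced from this triple by the Gram–Schmidt process. It is Lipschitz, and $|e^Ty|,|e^TMy|\le\eta/2$. Set

$$y^+=y^c+\|y^s\|e.$$

Properties (1) and (2) follow from $X+E\subset\mathcal K_0$ and $E\perp X$. Since $e,Me\in\mathcal K_0$, we have $e^Ty^c=e^Ty$ and $e^TMy^c=e^TMy$. Expanding both quadratic expressions and using (11) and (12) gives (3). $\square$

Lemma 3.6 controls one combination of the forms at a time. To control all of them at once, we use Browder's theorem [7]: *if $D$ is a closed Euclidean ball and $\Phi:D\times[0,1]\to D$ is continuous, then $\{(w,s):\Phi(w,s)=w\}$ has a connected subset meeting both $s=0$ and $s=1$.*

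**Lemma 3.7.** *There is $a\in\mathcal N$ such that*

$$\min_{\widehat V_a\cap\mathbb B}f\le\min_{\mathbb B}f+\varepsilon.$$

**Proof.** Let $x^*$ be a global minimizer, and put $x=(1-(C_0+1)\delta)x^*$. For $a\in\mathcal N$, choose a Lipschitz function $\chi_a:S^{r-1}\to[0,1]$ that equals $1$ within distance $\eta$ of $a$ and vanishes at distance $2\eta$ or more.

Start from the constant map $y(\omega,s)=x$. Apply Lemma 3.6 for each $a$ in turn, with $t=s\chi_a(\omega)$. For a given $\omega$, at most $5^m$ applications change the point. Hence, throughout,

$$\|y\|^2\le\|x\|^2+5^m\eta<(\|x\|+\delta)^2\le1.$$

In each of these applications, $\|M(\omega)-M(a)\|\le2\eta$. So each increases $\omega^TQ(y)=y^TM(\omega)y$ by at most $9\eta$. The final map satisfies $y(\omega,0)=x$, $y-x\perp X$, and

$$\omega^T\big(Q(y(\omega,s))-Q(x)\big)\le9\cdot5^m\eta<\delta^2. \tag{13}$$

Given $\omega$, choose $a$ with $\|a-\omega\|\le\eta$. At $s=1$, the application for $a$ puts the point in $V_a$. Each later change multiplies it by a scalar and adds a vector of some $V_{a'}$ with $\|a'-a\|\le3\eta$. Therefore $y(\omega,1)\in\widehat V_a$.

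Let $z$ be the projection of $x$ onto $X$, and let $D$ be the unit ball of $R^r$. Extend $y$ continuously to $D\times[0,1]$ by

$$y(\beta\omega,s)=\beta\,y(\omega,s)+(1-\beta)\big(z+(1-s)(x-z)\big),\qquad0\le\beta\le1.$$

The extension still satisfies $y-x\perp X$ and $\|y\|<\|x\|+\delta$. It equals $x$ at $s=0$, and its values at $s=1$ lie in $\bigcup_a\widehat V_a$.

Let $\Phi(w,s)$ be the point of $D$ nearest to $\delta^{-2}(Q(y(w,s))-Q(x))$. At a fixed point, we must have $\|Q(y(w,s))-Q(x)\|<\delta^2$. Otherwise $w$ is the unit vector in the direction of this difference, contrary to (13).

By Browder's theorem, $x$ and some $x'\in\bigcup_a\widehat V_a$ lie in one connected component of

$$\{v\in x+X^\perp:\ \|Q(v)-Q(x)\|<\delta^2,\ \|v\|<\|x\|+\delta\}.$$

This set is open in $x+X^\perp$, so it contains a polygonal path from $x$ to $x'$. Lemma 3.5 gives

$$f(x')\le f(x)+2C_0\delta\le f(x^*)+(3C_0+1)\delta=f(x^*)+\varepsilon.\qquad\square$$

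**Lemma 3.8.** *There is $k_0$, depending only on $m$, for which splitting $V=\widehat V_a$ gives at most $C\varepsilon^{-3(m+1)}$ subspaces, each of dimension at most $C$. With probability at least $49/50$, one of them satisfies*

$$\min_{L_T\cap\mathbb B}f\le\min_{V\cap\mathbb B}f+3\varepsilon.$$

**Proof.** We have $\dim V\le C/\varepsilon$, so $\gamma\varepsilon\ge c\varepsilon^3$. The net therefore has at most $C\varepsilon^{-3(m+1)}$ elements, with $C$ independent of $k_0$. Each output subspace has dimension at most $2\dim X+k_0$.

For each $T$ with $\dim N_T\ge\dim X+k_0$, fix $k_0$ orthonormal vectors in $N_T\cap X^\perp$. The probability that all their inner products with $g$ lie in $[-2\gamma,2\gamma]$ is at most $(2\gamma/\tau)^{k_0}=\varepsilon^{k_0/2}$. Since $\varepsilon\le\frac12$, we can choose $k_0$ so that the union of these events has probability at most $1/100$. By Markov's inequality, $\|g\|>\varepsilon$ has probability at most $1/100$. Exclude all these events.

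Let $\bar x$ minimize $f(x)-g^Tx$ on $V\cap\mathbb B$. Then $f(\bar x)\le\min_{V\cap\mathbb B}f+2\varepsilon$. The first order condition, A2 and (9) give

$$(\overline M(\mu)+\sigma I)\bar x\in g+X,\qquad \|\mu\|\le C_1,\quad0\le\sigma\le2.$$

Thus some $T$ in the net satisfies $\operatorname{dist}(T\bar x,g+X)\le\gamma\varepsilon$.

Every unit vector $e\in N_T\cap X^\perp$ then has $|e^Tg|\le\|Te\|+\gamma\varepsilon\le2\gamma$. By the exclusion above, $\dim N_T<\dim X+k_0$, so $L_T$ is output.

Finally, $\bar x-T^\dagger T\bar x\in N_T$ and $\|T^\dagger\|\le1/\gamma$. Hence $\operatorname{dist}(\bar x,L_T)\le\varepsilon$. The projection of $\bar x$ onto $L_T$ lies in $\mathbb B$ and proves the claim. $\square$

For the last step, we use the following covering bound (see [25, Chapter 5]). *A semialgebraic subset of the unit ball of $R^d$, of dimension at most $j$, is covered by $O(\varepsilon^{-j})$ balls of radius $\varepsilon$. The constant depends only on $d$ and on the number and degrees of the defining polynomials.*

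**Lemma 3.9.** *Under A1 and A2, searching a subspace $L$ of dimension $d\le C$ almost surely takes at most $C\varepsilon^{-(m+1)}$ evaluations and finds a value at most $\min_{L\cap\mathbb B}f+4\varepsilon$.*

**Proof.** The restriction of $f$ to $L$ satisfies A1 and A2, so we work in $R^d$. By Lemma 3.1, almost surely $\mathcal D$ consists exactly of the fields of degree at most $m$ with $\xi^T\nabla f\equiv0$.

Let $s\le m$ be the largest rank of $J(x)$. Let $\Delta(x)$ be an $s\times s$ minor that is not identically zero, with $\Delta=1$ if $s=0$. Cramer's rule gives $d-s$ polynomial fields of degree at most $s$ that satisfy $J^T\xi\equiv0$ and are independent where $\Delta\ne0$. By (3), they belong to $\mathcal D$. Hence

$$\dim\mathcal D(x)\ge d-m\quad\text{whenever }\Delta(x)\ne0. \tag{14}$$

Fix $\beta\in(1-\varepsilon,1)$ such that $\{\Delta=0\}$ is null in the sphere of radius $\beta$. Let $\bar x$ minimize $f(x)-g^Tx$ on $\beta\mathbb B$. Then $f(\bar x)\le\min_{\mathbb B}f+3\varepsilon$. Moreover, $g=\nabla f(\bar x)+\sigma\bar x$, where $\sigma=0$ unless $\|\bar x\|=\beta$.

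Consider $x\mapsto\nabla f(x)$ on the ball and $(x,\sigma)\mapsto\nabla f(x)+\sigma x$ on the sphere times $R$. Both are smooth maps from $d$-dimensional manifolds to $R^d$, so they send null sets to null sets. Thus almost surely $\Delta(\bar x)\ne0$. By (14) and $\nabla f(\bar x)\perp\mathcal D(\bar x)$, we have $\bar x\in\Sigma$. The point evaluated in its cube has value at most $f(\bar x)+\varepsilon$.

The pairs $(x,g)$ satisfying (6) form a semialgebraic set of dimension at most $d+m+1$. For almost every $g$, its fiber $\Sigma$ therefore has dimension at most $m+1$ (see [4]). By quantifier elimination, $\Sigma$ is defined by at most $C$ polynomials of degree at most $C$. The covering bound shows that at most $C\varepsilon^{-(m+1)}$ cubes meet it. $\square$

**Theorem 3.10.** *Suppose that A1 and A2 hold and $0<\varepsilon\le\frac12$. In exact arithmetic, Algorithm 2.1 almost surely uses at most*

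$$C\big(\varepsilon^{-(2m-1)}\log n+\varepsilon^{-(6m+2)}\big)$$

*evaluations of $f$ and $\nabla f$, all in $\mathbb B$, where $C$ depends only on $m$. With probability at least $9/10$, it returns $x\in\mathbb B$ such that*

$$f(x)\le\min_{\mathbb B}f+8\varepsilon.$$

**Proof.** Suppose that all calls to (L) succeed. If Step 2 selects $R^n$, then $n\le C$ and Lemma 3.9 applies. If it selects $X$, then (9) shows that $f$ is unchanged by projection onto $X$, and Lemma 3.9 applies again.

Otherwise, apply Lemma 3.8 to the subspace given by Lemma 3.7, and then apply Lemma 3.9. The errors add to $\varepsilon+3\varepsilon+4\varepsilon$. The total failure probability is at most $1/50+1/50$.

By Lemma 3.2, each matrix product costs at most $C$ gradients. Since $|\mathcal N|\le C\varepsilon^{-2(m-1)}$, we may take $p=c\varepsilon^{2(m-1)}$ in (L). Steps 1–4 then use at most $C\varepsilon^{-(2m-1)}\log(n/\varepsilon)$ gradients. Step 5 uses at most

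$$C\varepsilon^{-2(m-1)}\,\varepsilon^{-3(m+1)}\,\varepsilon^{-(m+1)}=C\varepsilon^{-(6m+2)}$$

evaluations. This also absorbs the term containing $\log(1/\varepsilon)$. $\square$

Replacing $\varepsilon$ by $\varepsilon/8$ gives (2). For fixed $m$, the remaining arithmetic is $n$ times a polynomial in $1/\varepsilon$ and $\log n$, if symmetric eigenvalue decompositions are counted at cubic cost.

**Corollary 3.11.** *Let $f=\varphi(q_1,\dots,q_m)$, where $\deg q_i\le2$ and $\varphi$ is analytic near $q(R^n)$. Suppose that the level set $\{f\le f(x_0)\}$ lies in a known ball of radius $\Delta$, on which $\|\nabla f\|\le G$ and $\|\nabla^2f\|\le L$ for known $G$ and $L$. Put $\kappa=\max\{2,G\Delta/\varepsilon,L\Delta^2/\varepsilon\}$ and let $0<p<1$. Then*

$$C\big(\kappa^{2m-1}\log n+\kappa^{6m+2}\big)\lceil\log(1/p)\rceil$$

*exact evaluations give $f(x)\le\min_{R^n}f+\varepsilon$ with probability at least $1-p$.*

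**Proof.** Map the ball onto $\mathbb B$ and divide $f$ by $\kappa\varepsilon$. Run the algorithm $\lceil\log(1/p)\rceil$ times with tolerance $1/(8\kappa)$, and keep the best point. $\square$

## 4. Lower Bounds

In this section, a method may be randomized and may compute without restriction. It makes $N$ exact evaluations of $(f,\nabla f)$ in $\mathbb B$. We say that it *solves* a class if, for each $f$ in the class, it returns a point of $\mathbb B$ with value at most $\min_{\mathbb B}f+\varepsilon$ with probability at least $2/3$.

A nonzero analytic function cannot vanish on an open set, so the usual hidden bump must be masked. We use a standard Gaussian comparison.

**Lemma 4.1.** *Let $T$ be a standard Gaussian vector, and let the smooth function $F_T$ depend linearly on $T$. Let $\psi$ and $\tilde\psi$ be fixed smooth functions. Suppose that, for any $x_1,\dots,x_N$, there is $T'$ with $\|T'\|\le\omega(x_1,\dots,x_N)$ such that $F_{T'}$ and $\tilde\psi-\psi$ have the same values and gradients at these points.*

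*Then the outputs of a method on $F_T+\psi$ and on $F_T+\tilde\psi$ have total variation distance at most $\frac12(\mathbb E\,\omega^2)^{1/2}$. The expectation refers to the run on $F_T+\psi$.*

**Proof.** Condition on the method's own random choices. The answers are adaptively chosen scalar affine functionals of $T$. Orthonormalize their linear parts in order.

If a linear part depends on earlier ones, the interpolation hypothesis shows that its answer is the same function of the earlier answers in both runs. Otherwise, conditionally on the past, the normalized answer is Gaussian with variance one. Its two means differ by the corresponding coordinate of $T'$.

The chain rule bounds the Kullback–Leibler divergence by $\frac12\mathbb E\,\omega^2$. Pinsker's inequality gives the result. $\square$

**Theorem 4.2.**

(1): *Let $n\ge m$, and let $\varepsilon$ be sufficiently small in terms of $m$. Solving the class defined by A1 and A2 requires $N\ge c\,\varepsilon^{-m/2}$, even when $\varphi$ is a polynomial of unrestricted degree.*

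(2): *For $\varepsilon=1/36$ and large $n$, solving the class of cubic polynomials that satisfy A2 requires $N\ge c\sqrt n$, where $c>0$ is absolute.*

(3): *If analyticity in A1 is replaced by $\varphi\in C^\infty$, then $N+1\ge\frac23e^{n/8}$ is required for $m=1$ and some absolute $\varepsilon>0$.*

**Proof.** (1) Use functions of the first $m$ coordinates. The unit ball of $R^m$ contains $B\ge c\,\varepsilon^{-m/2}$ disjoint balls of radius $C\sqrt\varepsilon$. On the $j$th ball, choose a smooth bump $\psi_j\le0$ with minimum $-3\varepsilon$, whose gradient and Hessian have norm at most $\frac12$.

Let $F_T$ be a polynomial of degree $2N-1$ with independent centered Gaussian coefficients. Make their variance so small that, with probability at least $0.99$, its value, gradient and Hessian are bounded by $\varepsilon/4$ on the unit ball.

The queries and the output of the run on $F_T$ meet at most $N+1$ of the small balls. Choose $j$ at random. With probability at least $1-(N+1)/B$, the run on $F_T+\psi_j$ is the same and its output lies outside the $j$th ball.

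Kergin interpolation at $N$ doubled points gives a polynomial of degree at most $2N-1$ that matches a given function and its gradient there. Its coefficients are bounded by a multiple of the $C^{2N}$ norm of the function, uniformly over the points in the ball (see the integral formula in [18]).

Choose polynomials $\tilde\psi_j$ sufficiently close to $\psi_j$ in $C^{2N}$, and within $\varepsilon/4$ in $C^2$. By Lemma 4.1, replacing $\psi_j$ by $\tilde\psi_j$ changes the law of the output by at most $0.01$.

On the event that $F_T$ is small, $F_T+\tilde\psi_j$ satisfies A1 and A2. Every point outside the $j$th ball then has error at least $2\varepsilon$. Hence $0.98-(N+1)/B\le\frac13$, which proves (1).

(2) Let $T$ be an $n\times n\times n$ standard Gaussian array, and put $F_T(x)=n^{-1/2}T(x,x,x)$. A standard net argument gives an absolute constant $\beta$ such that, with probability at least $0.99$, we have $|T(x,y,z)|\le\beta\sqrt n$ for all unit $x,y,z$.

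For a random unit vector $u$, take $\psi=0$ and $\tilde\psi(x)=-5\beta(u^Tx)^3$. On the event above, $f=(F_T+\tilde\psi)/(36\beta)$ satisfies A2 and $f(u)\le-4/36$. A point $x$ with error at most $1/36$ must therefore have $5(u^Tx)^3\ge2$, and so $u^Tx>\frac12$.

Write $u=u_1+u_2$, where $u_1$ is the projection onto the span of the queries. On this span, $(u^Tx)^3$ and $(u_1^Tx)^2(u_1+3u_2)^Tx$ have the same values and gradients. We may thus take $\omega=15\beta\sqrt n\,\|u_1\|^2$ in Lemma 4.1.

The run on $F_T$ is independent of $u$. In that run,

$$\mathbb E\|u_1\|^4\le\frac{N(N+2)}{n(n+2)}\le\frac{3N^2}{n^2},$$

and the spherical cap bound gives $u^Tx>\frac12$ with probability at most $e^{-n/8}$. Averaging Lemma 4.1 over $u$, we obtain

$$\tfrac23\cdot0.99\le e^{-n/8}+13\beta N/\sqrt n.$$

This proves (2).

(3) Fix a smooth $\varphi$ that vanishes on $(-\infty,\frac12]$ and satisfies $|\varphi'|,|\varphi''|\le1$ and $\varphi(1)<0$. Take $\varepsilon=|\varphi(1)|/2$ and $f(x)=\varphi(u^Tx)$, with $u$ a random unit vector.

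With probability at least $1-(N+1)e^{-n/8}$, the queries and the output of the run on the zero function all satisfy $u^Tx\le\frac12$. The run on $f$ is then the same, and it fails. $\square$

The factor $\log n$ cannot be removed either. Simchowitz, El Alaoui and Recht [21] proved that a randomized method needs $\Omega(\log n)$ matrix products to find a unit vector whose Rayleigh quotient approximates the largest eigenvalue to a small fixed relative accuracy. This is the case $f(x)=-\frac12x^TAx$ of (1).

## 5. Conclusions

For fixed $m$ and fixed accuracy, an unknown analytic function of $m$ unknown quadratics, with bounded gradient and Hessian, can be minimized globally on a ball from $O(\log n)$ exact values and gradients. The logarithmic dependence on $n$ is optimal, and the exponent of $1/\varepsilon$ is optimal up to an absolute factor. Neither the degree two of the inner polynomials nor the analyticity of the outer function can simply be dropped.

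The result is a complexity theorem, and we do not claim that Algorithm 2.1 is practical. Its constants grow rapidly with $m$, and it relies on exact rank decisions. The best exponent, between $m/2$ and $6m+2$, remains open. So does the effect of inexact evaluations.
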